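\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\trans}{\intercal}
\newcommand{\expect}[1]{\mathbb{E}\left\{ {#1} \right\}}
\newcommand{\End}{\mathcal{E}\mathit{nd}}
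\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\arxiv}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}

\title{The threshold for determinantal representations\\ of finite free processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Marcus's finite free process for generalized singular values is the expectation of $\det[xI+\sum_{i=1}^r y_iA_i^\trans A_i]$, for $r=2$ blocks with $k$ columns, as independent noise is added to the entries.
By the Helton--Vinnikov theorem it has a definite determinantal representation at all times.
We determine how far this extends to more blocks.
Some power of the expected polynomial has such a representation, for all block heights, all real initial matrices and all times, if and only if $(k-2)(r-2)\le 2$.
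Beyond this threshold (already for three blocks with five columns) we give, for suitable heights, open sets of initial matrices for which not even operators in a tracial $C^*$-algebra represent the polynomial.
For three blocks with four columns, where hyperbolicity alone is known to be insufficient, we show that the process preserves quaternionic determinants.
\end{abstract}

\section{Introduction}

Fix positive integers $k$, $r$ and $n_1,\dots,n_r$.
Given real matrices $A=(A_1,\dots,A_r)$, with $A_i$ of size $n_i\times k$, and a time $\theta\ge0$, set
\[
p_A(x,y_1,\dots,y_r)=\det\Big[xI+\sum_{i=1}^r y_iA_i^* A_i\Big]
\qquad\text{and}\qquad
p_A^\theta=\expect{p_{A+\sqrt\theta X}},
\]
where the entries of $X=(X_1,\dots,X_r)$ are independent real random variables with mean $0$ and variance $1$.
Marcus \cite{marcus} introduced this evolution for $r=2$ and derived from it point processes for singular values and generalized singular values.
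Since $p_A^\theta$ is deterministic, one can ask whether it comes from deterministic matrices.
There are three increasingly generous ways to read this:

\begin{description}
\item[1. Matrices:] Is $p_A^\theta=p_B$ for some blocks $B$ of the same shape as $A$?
\item[2. Larger matrices:] Is $(p_A^\theta)^N=\det[xI+\sum_i y_iH_i]$ for some $N\ge1$ and some complex Hermitian matrices $H_i$?
If so, we say that $p_A^\theta$ has a {\em determinantal power}.
\item[3. Operators:] Are there self-adjoint $H_i$ in a $C^*$-algebra with a faithful tracial state such that, for every real $y$, the spectral distribution of $-\sum_i y_iH_i$ is uniform on the $k$ roots of $p_A^\theta(\cdot,y)$?
\end{description}

For $r\le2$ the answer to \textbf{1.} is yes, by the theorem of Helton and Vinnikov \cite{hv}.
That theorem stops at three variables, and in \cite[Section 7.2]{marcus} Marcus raises the question of whether convolutions that come from matrix operations keep determinantal representations beyond that point.

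With real blocks, \textbf{1.} fails at once for an uninteresting reason.
For $k=2$, $r=3$ and $\theta>0$, the quadratic form $p_0^\theta=(x+\theta\sum n_iy_i)^2-\theta^2\sum n_iy_i^2$ has rank $4$, while the determinant of a real symmetric $2\times2$ pencil has rank at most $3$.
So our focus will be on \textbf{2.} and \textbf{3.}
A solution to \textbf{3.} is called a {\em tracial model} (Section~\ref{sec:tool} gives the definition in the form we use).
Our main result is the following family of counterexamples.

\begin{theorem}\label{thm:neg}
Suppose $(k-2)(r-2)\ge3$.
If $k\ge4$, let the heights $n_i\ge k$ be arbitrary, and if $k=3$, let all $n_i=1$.
Then for every $\theta>0$ there is a nonempty open set of real $A$ for which $p_A^\theta$ has no tracial model, and in particular no determinantal power.
\end{theorem}

The range of $(k,r)$ cannot be enlarged.

\begin{theorem}\label{thm:pos}
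Suppose $(k-2)(r-2)\le2$.
Then $p_A^\theta$ has a determinantal power for all heights $n_i$, all real $A$ and all $\theta\ge0$.
If $(k,r)$ is $(3,3)$, $(3,4)$ or $(4,3)$, then $p_A^\theta=p_B$ for quaternionic blocks $B$ of the same shape as $A$, and one can take $N=2$.
\end{theorem}

For $k\ge4$, a single convolution of two real determinants is enough to cause the failure.

\begin{corollary}\label{cor:conv}
Suppose $k\ge4$, $(k-2)(r-2)\ge3$ and all $n_i\ge k$.
There are real blocks $A$ and a real $n_1\times k$ matrix $C$ such that
\[
\expect{p_{(A_1+RCQ,\,A_2,\dots,A_r)}}
\]
has no tracial model, where $R$ and $Q$ are independent uniform signed permutation matrices.
\end{corollary}

Section~\ref{sec:process} records what we need about the process.
Section~\ref{sec:tool} develops the obstruction, and Section~\ref{sec:examples} applies it to prove Theorem~\ref{thm:neg} and Corollary~\ref{cor:conv}.
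Theorem~\ref{thm:pos} is proved in Section~\ref{sec:quat}, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Conventions}\label{sec:conv}

A {\em form} is a homogeneous polynomial and a {\em pencil} is a matrix of linear forms.
We write $\partial_u$ for the derivative in the direction $u$, and $T\succ0$ when $T$ is positive and invertible.
A real form in $x$ and other variables is {\em hyperbolic} if the pure power of $x$ has a positive coefficient and the form is real-rooted in $x$ for all real values of the other variables.
The standard basis of $\R^3$ is $\ee_1,\ee_2,\ee_3$, and $\qi,\qj$ are the usual quaternion units.

For a quaternionic Hermitian matrix $H$, $\det H$ denotes the Moore determinant, which is the product of the real eigenvalues (see \cite{aslaksen}).
It satisfies $\det[T^*HT]=\det[T^*T]\det H$, so Schur complements work as usual.
Let $\psi:M_k(\HH)\to M_{2k}(\C)$ be the standard embedding, and let $J_{2k}$ be the direct sum of $k$ copies of $J_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
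Then $M=\psi(H)J_{2k}$ is skew-symmetric, and
\begin{equation}\label{eq:moore}
\Pf M=\det H,\qquad \det\psi(H)=(\det H)^2 .
\end{equation}
The map $H\mapsto M$ makes the quaternionic Hermitian matrices a real form of the complex skew-symmetric matrices, and it sends $gH+Hg^*$ to $\psi(g)M+M\psi(g)^\trans$.

\subsection{Some determinantal representations}

Every hyperbolic form in three variables that is monic in $x$ equals $\det[xI+y_1H_1+y_2H_2]$ with $H_1,H_2$ real symmetric \cite{hv,lpr}.
Every hyperbolic quadratic has a determinantal power \cite{nt}, and so does every hyperbolic cubic in four variables \cite{bk,saunderson}.

Br\"and\'en \cite{branden} found the first hyperbolic form with no determinantal power.
Such forms exist in every degree at least $4$ and any number of variables at least $4$ \cite{saunderson}, and a cubic example in six variables is known (see \cite[Section 1.1]{kn} for the history).
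Closest in spirit to our examples is a cubic that Sra \cite{sra} obtains from a limit of mixed determinants.
These results do not say whether the process can reach such a form from a real determinant, and Theorem~\ref{thm:pos} shows that the two problems have different answers.
There are hyperbolic quartics in four variables with no determinantal power, but the process never produces one.

The case $(3,4)$ of Theorem~\ref{thm:pos} has nothing to do with the process.
It follows from a statement about all hyperbolic cubics in five variables, which appears as a question in \cite{netzer} and, in a weaker form, in \cite{hk}.
We include a proof (Lemma~\ref{lem:cubic}) to complete the classification.

\subsection{Some remarks}

Both theorems start from the same observation.
In a real symmetric determinant, noise of variance $\theta$ in one off-diagonal entry has the same average effect as adding $\sqrt\theta$ times an imaginary unit to that entry.
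For $(k,r)=(4,3)$, this supplies the one direction of motion that a quaternionic pencil can be missing.
On the other hand, the three off-diagonal entries of a general $3\times3$ matrix would need three anticommuting units whose product has no real part, and no $C^*$-algebra has these.
Most of the work for $k\ge4$ lies in forcing this configuration with only four or five variables.

Several ingredients are adapted from earlier work.
Replacing matrices by operators is in the spirit of the generalized Clifford algebras of Netzer and Thom \cite{nt,ntcliff}.
The first half of Lemma~\ref{lem:split} is a tracial version of a theorem of Motzkin and Taussky \cite{mt}.
The study of Pfaffians through rank two bundles and their deformations follows Beauville \cite{beauville}.
Continuing a representation along a path of hyperbolic forms was used for curves by Leykin and Plaumann \cite{lp}.

\section{The process}\label{sec:process}

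The evolution is generated by the commuting operators
\[
G_i=(n_iy_i-y_i^2\partial_{y_i})\,\partial_x .
\]
For $r=2$ this is \cite[Lemma 5.1]{marcus}.
We give a short derivation that also yields two facts needed later.

\begin{lemma}\label{lem:gen}
Let $p=\det[xI+Z+\sum_iy_iA_i^*A_i]$, where the $A_i$ are quaternionic and $Z$ is quaternionic Hermitian.
\begin{enumerate}
\item If $Z$ and $A$ are real, then adding $\sqrt\theta X_i$ to $A_i$ and taking the expectation turns $p$ into $e^{\theta G_i}p$.
In particular $p_A^\theta=e^{\theta(G_1+\dots+G_r)}p_A$.
\item If $Z$ and $A$ are complex, then adding $t\qj$ (with $t$ real) to one entry $\zeta$ of $A_i$ turns $p$ into $p+t^2\Psi_\zeta$, where $\sum_{\zeta}\Psi_\zeta=G_ip$.
The sum is over all entries of $A_i$.
\item For $\theta\ge0$ and real $y$, the polynomial $e^{\theta(G_1+\dots+G_r)}p$ is real-rooted in $x$.
\end{enumerate}
\end{lemma}

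\begin{proof}
Stack the blocks into one matrix $A$, let $U=\bigoplus_i u_iI_{n_i}$, and put
\[
q=\det\begin{bmatrix}xI+Z&A^*\\A&U\end{bmatrix}
=u_1^{n_1}\cdots u_r^{n_r}\;p(x,-1/u_1,\dots,-1/u_r).
\]
Checking on monomials shows that the substitution $p\mapsto q$ turns $G_i$ into $-\partial_x\partial_{u_i}$.
An entry $\zeta$ of $A_i$ determines two indices of the large matrix.
Let $q_\zeta$ be the principal minor that omits both, so that $\sum_\zeta q_\zeta=\partial_x\partial_{u_i}q$.
Wherever $q_\zeta\ne0$, the Schur complement on the two indices gives
\[
q=q_\zeta\cdot\big(\rho-|\zeta-\zeta_0|^2\big)
\]
with $\rho,\zeta_0$ independent of $\zeta$.
If all entries are complex then so is $\zeta-\zeta_0$, so adding $t\qj$ changes $q$ by $-t^2q_\zeta$.
This proves part 2.

In the real case, the same formula gives $\frac12\sum_\zeta\partial_\zeta^2q=-\partial_x\partial_{u_i}q$.
Since $q$ has degree at most $2$ in each entry, the expectation acts on it as $\exp(\frac\theta2\sum_\zeta\partial_\zeta^2)$.
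This proves part 1.

Finally, $q$ is real stable in $(x,u)$, that is, it has no zero with all coordinates in the open upper half plane.
For $t\ge0$ the operator $1-t\partial_x\partial_{u_i}$ preserves real stability \cite{bb}, and by Hurwitz's theorem so does $e^{-\theta\partial_x\partial_{u_i}}$.
Setting $u_i=-1/y_i$ proves part 3 when all $y_i\neq 0$, and the rest follows by continuity.
\end{proof}

\section{A tool for ruling out representations}\label{sec:tool}

\subsection{Tracial models}

Let $F$ be a real form of degree $k$ on a real vector space $V$, and suppose $F(e)\ne0$.
A {\em (tracial) model of $F$ at $e$} consists of a unital $C^*$-algebra $\cA$, a faithful tracial state $\tau$, and a linear map $L$ from $V$ to the self-adjoint elements of $\cA$, such that $L(e)\succ0$ and
\begin{equation}\label{eq:model}
k\,F(v)\,\tau\big(L(v)^{-1}L(u)\big)=\partial_uF(v)
\qquad\text{for all $u\in V$ and all $v$ with }L(v)\succ0 .
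\end{equation}
Both sides are analytic on a convex set, so it is enough to check this for $v$ near $e$.
For $p_A^\theta$ we always take $e=(1,0,\dots,0)$.

If $F^N=\det L$ for a Hermitian pencil with $L(e)\succ0$, then \eqref{eq:model} holds for the normalized trace, by Jacobi's formula.
Condition \eqref{eq:model} is unaffected by rescaling $F$, by a {\em congruence} $L\mapsto T^*LT$ with $T$ invertible, and by restriction to a subspace containing $e$.
When $L(e)=1$, it is the derivative of the identity $k\tau(\log L(v))=\log (F(v)/F(e))$.
Together with part 1 below, this shows that the definition agrees with \textbf{3.}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $L$ be a model of $F$ with $L(e)=1$.
The spectrum of $L(v)$ is the set of roots of $t\mapsto F(v-te)$, and the spectral projection of a root of multiplicity $m$ has trace $m/k$.
\item In any model, $F(v)\ne0$ implies that $L(v)$ is invertible.
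If $F$ does not vanish on the segment $[e,e']$, then a model at $e$ is also a model at $e'$.
\item If forms $F_j\to F$ of degree $k$ have models at $e$ and $F(e)\ne0$, then $F$ has a model at $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_k$ be the roots, so that $F(e+tv)=F(e)\prod_i(1+t\lambda_i)$.
Expanding \eqref{eq:model} along this line gives $k\tau(L(v)^m)=\sum_i\lambda_i^m$ for all $m$.
Hence the spectral measure of $L(v)$ has Cauchy transform $\frac1k\sum_i(z-\lambda_i)^{-1}$.
Its support is the whole spectrum because $\tau$ is faithful.
This proves part 1.
Part 2 follows after a congruence, since positivity persists along a path of invertible self-adjoint elements.

For part 3, take models with $L_j(e)=1$.
By part 1, $\|L_j(v)\|$ is bounded for each $v$.
Fix a nonprincipal ultrafilter $\omega$, and let $\cA$ be the algebra of bounded sequences $(a_j)$, $a_j\in\cA_j$, modulo those with $\lim_\omega\tau_j(a_j^*a_j)=0$.
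The trace $\lim_\omega\tau_j$ is faithful on $\cA$, and $L=(L_j)$ satisfies \eqref{eq:model} near $e$.
\end{proof}

We will read off blocks of $L$ using first order perturbation theory, in the following form.

\begin{lemma}\label{lem:compress}
In a unital $C^*$-algebra, let $T$ be self-adjoint with finite spectrum containing $0$, and let $P$ be its spectral projection at $0$.
Let $B_j\to B$ be self-adjoint and let $t_j$ be real with $|t_j|\to\infty$.
Then each $\lambda$ in the spectrum of $PBP$ (on the range of $P$) is a limit of points $\lambda_j$ in the spectrum of $t_jT+B_j$.
\end{lemma}

\begin{proof}
Represent the algebra faithfully on a Hilbert space.
Given $\epsilon>0$, pick a unit vector $\xi=P\xi$ with $\|PB\xi-\lambda\xi\|<\epsilon$.
Let $T^+$ satisfy $TT^+=1-P$, and set $\xi_j=\xi-t_j^{-1}T^+B\xi$.
Then $\xi_j\to\xi$ and $(t_jT+B_j-\lambda)\xi_j\to PB\xi-\lambda\xi$.
So for large $j$ the spectrum comes within $\epsilon$ of $\lambda$.
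\end{proof}

\subsection{Linear factors}

\begin{lemma}\label{lem:peel}
Let $L$ be a model at $e$ of a form $\ell F$ of degree $k\ge2$, where $\ell$ is linear, $\ell(e)=1$ and $L(e)=1$.
Suppose there is a point $v_0$ such that $\ell(v_0)=0$ and $F$ does not vanish on $[e,v_0]$.
Then there is a projection $P$ with $\tau(P)=1/k$ and $L(u)P=\ell(u)P$ for all $u$, and $(1-P)L$ is a model of $F$ at $e$.
\end{lemma}

\begin{proof}
The roots of $F(v_0-te)$ are real, and they are positive by the assumption on the segment.
The same then holds at all points near $v_0$.
Let $P$ be the spectral projection of $L(v_0)$ at $0$, so that $\tau(P)=1/k$.

If $\ell(u)=0$, then Lemma~\ref{lem:basic} gives $L(v_0+tu)\succeq0$ for small $t$ of either sign.
Compressing by $P$ shows that $PL(u)P=0$.
A positive element with zero compression to $P$ annihilates $P$, so $L(u)P=0$.
Since $L(e)=1$, it follows that $L(u)P=\ell(u)P$ for every $u$.

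The $P$ block thus accounts for the term $\ell(u)/\ell(v)$ in the logarithmic derivative of $\ell F$.
What remains is \eqref{eq:model} for $F$, with the trace $\frac k{k-1}\tau$ on $(1-P)\cA(1-P)$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V=V_0\oplus V_1$, $e\in V_0$ and $k\ge3$.
Suppose that, for $v\in V_0$ and $u\in V_1$,
\[
F(v+u)=\prod_{a=1}^k\ell_a(v)-\sum_{a<b}m_{ab}(u)\prod_{c\ne a,b}\ell_c(v)+(\text{terms of degree at least $3$ in $u$}).
\]
Here the $m_{ab}=m_{ba}$ are quadratic forms, and the $\ell_a$ are linear forms with $\ell_a(e)>0$, any three of which are independent.
Then any model of $F$ at $e$ is congruent to one of the form
\[
L(v+u)=\sum_a\ell_a(v)P_a+\sum_{a\ne b}B_{ab}(u),
\qquad B_{ab}(u)B_{ba}(u)=m_{ab}(u)P_a,
\]
where the $P_a$ are projections of trace $1/k$ with sum $1$, and $B_{ab}(u)=P_aL(u)P_b$.
No congruence is needed if $L(e)=1$ and all $\ell_a(e)=1$.
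\end{lemma}

\begin{proof}
We may assume $L(e)=1$ and $\ell_a(e)=1$, since the rescaling is undone at the end by a congruence with $\sum_a\sqrt{\ell_a(e)}\,P_a$.
Choose $v\in V_0$ with distinct values $\ell_a(v)$, and say $\ell_1(v)$ is the smallest.
Lemma~\ref{lem:peel} applies to $L|_{V_0}$ with $v_0=v-\ell_1(v)e$ and splits off $\ell_1$.
Repeating this gives $L=\sum_a\ell_aP_a$ on $V_0$.

Fix $u\in V_1$, and choose $v\in V_0$ at which $\ell_a$ vanishes and the other forms do not.
For bounded $\lambda$,
\[
F(tv+u-\lambda e)=-\lambda\,t^{k-1}\prod_{c\ne a}\ell_c(v)+O(t^{k-2}).
\]
By Lemmas~\ref{lem:basic} and \ref{lem:compress}, $P_aL(u)P_a$ has spectrum $\{0\}$ and so vanishes.
Next choose $v$ at which exactly $\ell_a$ and $\ell_b$ vanish.
Then
\[
F(tv+u-\lambda e)=\big(\lambda^2-m_{ab}(u)\big)\,t^{k-2}\prod_{c\ne a,b}\ell_c(v)+O(t^{k-3}),
\]
and the same two lemmas give $(B_{ab}(u)+B_{ba}(u))^2=m_{ab}(u)(P_a+P_b)$.
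\end{proof}

\subsection{The triangle}

In this subsection, $\cB$ is a nonzero unital $C^*$-algebra, and real matrices are viewed as matrices over $\cB$.

\begin{lemma}\label{lem:triangle}
Let $\Gamma\in M_3(\cB)$ be self-adjoint with zero diagonal, and let $m,c,x_1,x_2,x_3$ be real.
Suppose $\Gamma_{ab}\Gamma_{ba}=m$ for all $a\ne b$, and that the spectrum of $T=\diag(x_1,x_2,x_3)+\Gamma$ consists of roots of
\[
\prod_a(x_a-t)-m\sum_a(x_a-t)+c .
\]
Then $\Gamma_{12}\Gamma_{23}\Gamma_{31}+\Gamma_{13}\Gamma_{32}\Gamma_{21}=c$.
\end{lemma}

\begin{proof}
By the functional calculus, $(T-x_2)(T-x_1)(T-x_3)=m\sum_a(T-x_a)+c$.
The $(1,1)$ entry on the left is $m(2x_1-x_2-x_3)+\Gamma_{12}\Gamma_{23}\Gamma_{31}+\Gamma_{13}\Gamma_{32}\Gamma_{21}$, and on the right it is $m(2x_1-x_2-x_3)+c$.
\end{proof}

For a real symmetric $3\times3$ matrix $S$, set
\[
\mu(S)=\det S-\Tr S=\big(1-\tfrac12\partial_I^2\big)\det S .
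\]
This is the expected determinant after noise of variance $1$ is added to the three off-diagonal entries.
We say that a set $\cS$ of such matrices {\em escapes along} a unit vector $u\in\R^3$ if it contains a sequence $t_juu^\trans+Z_j$ with $|t_j|\to\infty$ and $Z_j$ convergent.

\begin{lemma}\label{lem:key}
Suppose $\cS$ escapes along $\ee_1,\ee_2,\ee_3$, and along infinitely many vectors of a two-dimensional subspace that contains none of $\ee_1,\ee_2,\ee_3$.
Then there is no self-adjoint $\Gamma\in M_3(\cB)$ such that, for all $S\in\cS$, the spectrum of $S+\Gamma$ consists of roots of $\mu(S-tI)$.
\end{lemma}

\begin{proof}
A quadratic form that vanishes on all the listed directions is zero.
Indeed, it is divisible by the equation of the subspace, and the other factor vanishes at $\ee_1,\ee_2,\ee_3$.
By applying linear functionals, the same holds for quadratic forms with values in $\cB$.

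Suppose $\Gamma$ exists, and let $S_j=t_juu^\trans+Z_j\in\cS$ with $Z_j\to Z$.
For bounded $\lambda$,
\[
\mu\big(S_j-(t_j+\lambda)I\big)=t_j^2\,(u^\trans Z_ju-\lambda)+O(t_j).
\]
Lemma~\ref{lem:compress} with $T=uu^\trans-I$ shows that the spectrum of $u^\trans(Z+\Gamma)u$ is the single point $u^\trans Zu$.
So $u^\trans\Gamma u=0$ for the listed directions, and hence for all $u$.
This means that $\Gamma_{ab}=-\Gamma_{ba}$, so there is a linear map $\gamma:\R^3\to\cB$ with
\[
v^\trans\Gamma w=\gamma(v\times w)\qquad\text{for all } v,w\in\R^3.
\]

Keep the same sequence.
Choose an orthonormal basis $u',u''$ of $u^\perp$, with $u'\times u''=u$, in which the compression of $Z$ is $\diag(z',z'')$.
For bounded $\lambda$,
\[
\mu(S_j-\lambda I)=t_j\big((z'-\lambda)(z''-\lambda)-1+o(1)\big).
\]
Lemma~\ref{lem:compress} with $T=uu^\trans$ now shows that
\[
Y=\begin{bmatrix}z'&\gamma(u)\\-\gamma(u)&z''\end{bmatrix}
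\qquad\text{satisfies}\qquad (Y-z')(Y-z'')=1 .
\]
The $(1,1)$ entry reads $\gamma(u)^2=-1$.
So the quadratic form $\gamma(u)^2+|u|^2$ vanishes on the listed directions, and hence everywhere.

Finally, take any $S\in\cS$ and work in a positively oriented orthonormal eigenbasis of $S$.
The values $\gamma_1,\gamma_2,\gamma_3$ of $\gamma$ on this basis anticommute and square to $-1$.
Lemma~\ref{lem:triangle} with $m=1$ and $c=0$ gives
\[
0=\gamma_3\gamma_1\gamma_2-\gamma_2\gamma_1\gamma_3=2\gamma_3\gamma_1\gamma_2 ,
\]
which is impossible because each $\gamma_a$ is invertible.
\end{proof}

\section{Three examples}\label{sec:examples}

The minimal pairs with $(k-2)(r-2)\ge3$ are $(5,3)$, $(4,4)$ and $(3,5)$.
For the first two, we use ill-conditioned initial matrices to concentrate the noise on a $3\times3$ corner.

\begin{lemma}\label{lem:limit}
Let $L_0$ be a real symmetric $k\times k$ pencil on $V=\R^{r+1}$, and let $s$ be a nonzero linear form.
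Let $c,e\in\ker s$ satisfy $L_0(c)\succeq0$ and $L_0(e)\succ0$.
Suppose that
\[
F=\exp\big(-\tfrac12s^2\partial_c^2\big)\det L_0
\]
has no model at $e$.
Then for any heights $n_i\ge k$ there are real $A$ and $\theta>0$ such that neither $p_A^\theta$ nor $e^{\theta G_1}p_A$ has a model.
\end{lemma}

\begin{proof}
By part 3 of Lemma~\ref{lem:basic}, we may replace $c$ by $c+\delta e$ for a small $\delta>0$.
After a congruence we then have $L_0(c)=I$.
On the segment $[e,c]$ we have $F=\det L_0>0$, so $F$ has no model at $c$.

Complete $c$ to a basis $c,w_2,\dots,w_r$ of $\ker s$ with all $L_0(w_i)\succ0$.
Pick $\sigma$ with $s(\sigma)=1$, and for small $\epsilon>0$ set $w_1=c+\epsilon\sigma$ and $\theta=\epsilon^2/2$.
Since $n_i\ge k$, there are real $A_i$ with $A_i^\trans A_i=L_0(w_i)$.
In the coordinates $x,y_1,\dots,y_r$ dual to $c,w_1,\dots,w_r$, we have $p_A=\det L_0$.

Now $y_1=s/\epsilon$, while $y_2,\dots,y_r$ do not depend on $\epsilon$.
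So as operators on the forms of degree $k$ on $V$,
\[
\theta G_1=\tfrac12\big(n_1\epsilon s-s^2\partial_{w_1}\big)\partial_c\longrightarrow-\tfrac12s^2\partial_c^2
\qquad\text{and}\qquad
\theta G_i\longrightarrow0\quad(i\ge2)
\]
as $\epsilon\to0$.
Both $p_A^\theta$ and $e^{\theta G_1}p_A$ therefore converge to $F$, and for small $\epsilon$ neither has a model at $c$.
\end{proof}

\subsection{Five columns and three blocks}

In the variables $(x,y,z,s)$, let
\[
L_0=\begin{bmatrix}
x&0&0&s&s\\
0&x+y+2z&0&s&2s\\
0&0&x+2y+z&s&3s\\
s&s&s&y&s\\
s&2s&3s&s&z
\end{bmatrix}
\qquad\text{and}\qquad
F_5=\big(1-\tfrac12s^2\partial_x^2\big)\det L_0 .
\]
Since $\det L_0$ is cubic in $x$, this is the form in Lemma~\ref{lem:limit} with $c=(1,0,0,0)$.

\begin{lemma}\label{lem:53}
For every $k\ge5$, the form $F_k=F_5\prod_{j=6}^k(y-jz)$ has no model at $e=(1,k+1,1,0)$.
\end{lemma}

\begin{proof}
Suppose it has one.
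Applying Lemma~\ref{lem:peel} with $v_0=(1,j,1,0)$ for $j=k,k-1,\dots,6$ removes the extra factors and leaves a model $L$ of $F_5$ at $e$.
We first show that $L$ agrees with $L_0$ outside the upper $3\times3$ corner.

Let $\ell_1,\dots,\ell_5$ be the diagonal entries of $L_0$.
Any three of them are independent.
Expanding the determinant gives
\begin{equation}\label{eq:F5}
\frac{F_5}{\ell_1\cdots\ell_5}=1-s^2\sum_{a<b}\frac{m_{ab}}{\ell_a\ell_b}+2s^3\sum_{a=1}^3\frac{a}{\ell_a\,yz}+O(s^4),
\end{equation}
where $m_{a5}=a^2$ for $a\le3$, and $m_{ab}=1$ for all other pairs.
By Lemma~\ref{lem:split}, we may assume that $L=D+sB$ with $D=\sum_a\ell_aP_a$, $B_{aa}=0$ and $B_{ab}B_{ba}=m_{ab}P_a$.

The partial isometries $B_{a4}$ identify $\cA$ with $M_5(\cB)$, where $\cB=P_4\cA P_4$ has the faithful tracial state $\tau'=5\tau$.
Under this identification,
\[
B_{a4}=1\quad(a\ne4)\qquad\text{and}\qquad B_{a5}=aU_a\quad(a\le3),
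\]
with each $U_a\in\cB$ unitary.

Take $x,y,z>0$ and $s$ small.
Then \eqref{eq:model} says that $5\tau((D+sB)^{-1}B)=\partial_s\log F_5$.
The coefficient of $s^2$ on the left is $5\tau((D^{-1}B)^3)$, so \eqref{eq:F5} gives
\[
\sum_{a<b<c}\frac{5\re\tau(B_{ab}B_{bc}B_{ca})}{\ell_a\ell_b\ell_c}=\sum_{a=1}^3\frac a{\ell_a\,yz}.
\]
Multiply by $xyz$ and let $x\to\infty$.
Only the triples $\{a,4,5\}$ survive, and we get $\sum_aa\re\tau'(U_a)=\sum_aa$.
Each $\re\tau'(U_a)$ is at most $1$, so all three equal $1$.
Since $\tau'$ is faithful, $U_a=1$.
Hence $L=L_0+s(\Gamma\oplus0)$ for a self-adjoint $\Gamma\in M_3(\cB)$.

Now set $s=1$, and let $w_1=(1,1,1)^\trans$ and $w_2=(1,2,3)^\trans$.
For $y\ne0$ and $yz\ne1$, the Schur complement of the lower $2\times2$ block of $L_0$ is
\[
S=\diag(\ell_1,\ell_2,\ell_3)-\frac{w_1w_1^\trans}{y}-\frac{(w_2-w_1/y)(w_2-w_1/y)^\trans}{z-1/y}.
\]
The corresponding Schur complement of $L$ is $S+\Gamma$, and $F_5=(yz-1)\,\mu(S)$.
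Replacing $x$ by $x-t$ replaces $S$ by $S-tI$.
So by part 2 of Lemma~\ref{lem:basic}, the spectrum of $S+\Gamma$ consists of roots of $\mu(S-tI)$.

Let $\cS$ be the set of all these matrices $S$.
Letting $z\to1/y$ shows that $\cS$ escapes along the direction of $w_2-w_1/y$, for every $y\ne0$.
These are infinitely many directions in $(1,-2,1)^\perp$, which contains no $\ee_a$.
Next let $\{a,b,c\}=\{1,2,3\}$, and send $(x,y,z)$ to infinity along the line $\ell_b=\ell_c=0$.
None of $\ell_a,y,z$ vanishes identically on this line, so $S=\ell_a\ee_a\ee_a^\trans+o(1)$ with $|\ell_a|\to\infty$.
Thus $\cS$ also escapes along each $\ee_a$, contradicting Lemma~\ref{lem:key}.
\end{proof}

\subsection{Four columns and four blocks}

In the variables $(x_1,x_2,x_3,w,s)$, let $\nu=(x_2-x_3,\;x_3-x_1,\;x_1-x_2)^\trans$ and
\[
L_0=\begin{bmatrix}\diag(x_1,x_2,x_3)&\nu\\\nu^\trans&w\end{bmatrix}.
\]
Put $c=(1,1,1,0,0)$, $d=(0,0,0,1,0)$ and $e=c+d$.
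The form in Lemma~\ref{lem:limit} is then
\[
F_4=wg-\nu_1^2(x_2x_3-s^2)-\nu_2^2(x_1x_3-s^2)-\nu_3^2(x_1x_2-s^2),
\qquad g=x_1x_2x_3-s^2(x_1+x_2+x_3).
\]

\begin{lemma}\label{lem:44}
$F_4$ has no model at $e$.
\end{lemma}

\begin{proof}
Suppose $L$ is a model with $L(e)=1$.
By Lemma~\ref{lem:basic}, $P_4=L(d)$ is a projection of trace $1/4$, and $L(c)=1-P_4$.
With respect to $1-P_4$ and $P_4$, write
\[
L=\begin{bmatrix}K&N\\N^*&R\end{bmatrix}.
\]
For $v$ near $e$, we have $L(v+td)^{-1}\to K(v)^{-1}\oplus0$ as $t\to\infty$.
Taking this limit in \eqref{eq:model} shows that $K$ is a model of $g$, for the trace $\frac43\tau$.
By Lemma~\ref{lem:split}, $K=\sum_{a\le3}x_aP_a+s\Gamma$ with $\tau(P_a)=1/4$.

Suppose $g(v)\ne0$.
Then $K(v)$ is invertible, and $L(v-td)$ is invertible unless $F_4(v)=tg(v)$.
So the self-adjoint element $R-N^*K^{-1}N$ has a one-point spectrum and equals $(F_4/g)P_4$.
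Replacing $v$ by $v+tc$, we get for large $t$
\begin{equation}\label{eq:schur}
R-N^*(K+t)^{-1}N=\frac{F_4(v+tc)}{g(v+tc)}\,P_4=\Big(w-\frac{|\nu|^2}{t}+O(t^{-2})\Big)P_4 .
\end{equation}
Hence $R=wP_4$ and $N^*N=|\nu|^2P_4$.
In particular, the linear map $N$ does not depend on $s$.

Put $N_a=P_aN$.
At $s=0$, equation \eqref{eq:schur} becomes
\[
\sum_a\frac{N_a^*N_a}{x_a+t}=\sum_a\frac{\nu_a^2}{x_a+t}\,P_4 .
\]
So $N_a^*N_a=\nu_a^2P_4$ when the $x_a$ are distinct, and therefore always.
Being linear, $N_a=\nu_aU_a$ for a constant $U_a$ with $U_a^*U_a=P_4$.
The projection $U_aU_a^*\le P_a$ has the same trace as $P_a$, so the two are equal.
The $U_a$ thus identify $\cA$ with $M_4(\cB)$, where $\cB=P_4\cA P_4$, in such a way that $L=L_0+s(\Gamma\oplus0)$.

Set $s=1$, and let $\cS$ consist of the matrices $S=\diag(x_1,x_2,x_3)-\nu\nu^\trans/w$ with $w\ne0$.
Then $F_4=w\,\mu(S)$.
As in the previous proof, the spectrum of $S+\Gamma$ consists of roots of $\mu(S-tI)$.
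Letting $w\to0$ shows that $\cS$ escapes along every unit vector in $(1,1,1)^\perp$.
Taking $(x_1,x_2,x_3)=t\ee_a$ and $w=t^3$ with $t\to\infty$ shows that it escapes along $\ee_a$.
This contradicts Lemma~\ref{lem:key}.
\end{proof}

\subsection{Three columns and five blocks}

Here we use a different limit.
Let all $n_i=1$, and take $A_1=A_2=A_3=0$, $A_4=t\ee_1^\trans$, $A_5=t\ee_2^\trans$.
As $t\to\infty$,
\[
p_A^1(x,y_1,y_2,y_3,y_4/t^2,y_5/t^2)\longrightarrow
F_3:=\prod_{j=1}^3(1+y_j\partial_x)\big\{(x+y_4)(x+y_5)\,x\big\},
\]
because the noise in the last two blocks is scaled away, and $e^{G_j}$ acts as $1+y_j\partial_x$ on polynomials free of $y_j$.
Let $x_1,x_2,x_3$ be the three linear factors in braces, each increased by $y_1+y_2+y_3$.
Writing $1+y_j\partial_x=\exp(y_j\partial_x-\frac12y_j^2\partial_x^2+\frac13y_j^3\partial_x^3)$ on cubics, we find
\[
F_3=x_1x_2x_3-(y_1^2+y_2^2+y_3^2)(x_1+x_2+x_3)+2(y_1^3+y_2^3+y_3^3).
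\]
In the coordinates $(x_1,x_2,x_3,y_1,y_2,y_3)$ the base point is $e=(1,1,1,0,0,0)$.

\begin{lemma}\label{lem:35}
$F_3$ has no model at $e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, a model may be taken to be $\sum_ax_aP_a+\sum_{a\ne b}B_{ab}(y)$ with $B_{ab}(y)B_{ba}(y)=|y|^2P_a$.
Identify $\cA$ with $M_3(\cB)$ so that $B_{12}(\ee_3)=B_{13}(\ee_3)=1$.
By Lemma~\ref{lem:triangle},
\begin{equation}\label{eq:cubes}
\Delta+\Delta^*=2(y_1^3+y_2^3+y_3^3),\qquad\text{where }\Delta=B_{12}(y)B_{23}(y)B_{31}(y).
\end{equation}
At $y=\ee_j$ the element $\Delta$ is unitary, so it equals $1$.
Hence $B_{23}(\ee_j)=B_{12}(\ee_j)^*B_{13}(\ee_j)$, and in particular $B_{23}(\ee_3)=1$.

Polarizing $B_{ab}B_{ab}^*=|y|^2$ now shows that, in each of $B_{12},B_{13},B_{23}$, the coefficients of $y_1$ and $y_2$ are anticommuting skew-adjoint unitaries.
So we can write
\[
B_{12}=y_1a+y_2b+y_3,\qquad B_{13}=y_1c+y_2d+y_3,\qquad B_{23}=-y_1ac-y_2bd+y_3 ,
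\]
where $a,b,c,d,ac,bd$ all square to $-1$.
It follows that each of $a,d$ anticommutes with each of $b,c$.
Put $g=ad$ and $h=bc$.
Then $g$ commutes with $b,c$, and $h$ commutes with $a,d$.

The relation $(ac)(bd)=-(bd)(ac)$ reads $gh^*=-g^*h$, that is, $g^2=-h^2$.
So $g^2$ commutes with all of $a,b,c,d$.
Since $aga^*=g^*$, we get $g^2=g^{-2}$.
Cutting down by a spectral projection of $g^2$, we may assume that $g^2=1$ or $g^2=-1$.

The coefficient of $y_1y_2y_3$ in $\Delta$ is
\[
-ad-bc-bac+bdc-abd+acd=-g-h+(a-d)h+(b-c)g .
\]
So \eqref{eq:cubes} gives
\[
(g+g^*)+(h+h^*)=(a-d)(h-h^*)+(b-c)(g-g^*).
\]
If $g^2=1$, then $g^*=g$ and $h^*=-h$, so $g=(a-d)h=a(1+g)h$.
This makes $1+g$ unitary, although its spectrum lies in $\{0,2\}$.
If $g^2=-1$, then $h^2=1$ and $h=b(1+h)g$, which gives the same contradiction.
\end{proof}

\subsection{Returning to the process}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
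Setting $y_i=0$ deletes the $i$th block, and models restrict to subspaces.
So it suffices to treat $(k,3)$ with $k\ge5$, together with $(4,4)$ and $(3,5)$.

In the first case, apply Lemmas~\ref{lem:limit} and \ref{lem:53} to the direct sum of the $5\times5$ pencil and $\diag(y-6z,\dots,y-kz)$.
In the second, use Lemmas~\ref{lem:limit} and \ref{lem:44}.
In the third, use Lemma~\ref{lem:35} and part 3 of Lemma~\ref{lem:basic}.
Each case gives one pair $(A,\theta)$ with no model.

The identity $p_{tA}^{t^2\theta}(x,y)=p_A^\theta(x,t^2y)$ moves the example to any positive time.
By part 3 of Lemma~\ref{lem:basic}, having no model is an open condition on $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
By the same lemmas, there are $A$ and $\theta$ for which $e^{\theta G_1}p_A$ has no model.
We have $\expect{\det[xI+\theta yX_1^\trans X_1]}=(1+\theta y\partial_x)^{n_1}x^k$.
This is a Laguerre polynomial and factors as $\prod_j(x+\lambda_jy)$ with $\lambda_j>0$.
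Choose $C$ so that $C^\trans C=\diag(\lambda_1,\dots,\lambda_k)$.

We use the convolution theorem \cite[Theorem 4.1]{marcus}, proved in \cite{lg}.
It implies that if the law of $Y$ is invariant under signed permutations on both sides, then $\expect{p_{(A_1+Y,B)}}$ depends on $Y$ only through $\expect{\det[xI+yY^\trans Y]}$.
So $Y=RCQ$ and a Gaussian $Y=\sqrt\theta X_1$ give the same result.
Taking $B^\trans B=\sum_{i\ge2}y_iA_i^\trans A_i$ with $y_i\ge0$, we see that the polynomial in the statement is $e^{\theta G_1}p_A$.
\end{proof}

\section{Quaternionic representations}\label{sec:quat}

\subsection{Deforming a Pfaffian}

We need to know which first order changes of a Pfaffian can be produced by changing the pencil.
Short blocks force a singular point, so for quartics we allow one.

Use coordinates $(x,y,z_1,z_2)$ on complex $\PP^3$, and let $o=(0,1,0,0)$.
For $1\le m\le4$, let $\cP_m$ be the space of real quartics of degree at most $m$ in $y$.
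These are the quartics vanishing to order at least $4-m$ at $o$.
Write $F_{[m]}(x,z_1,z_2)$ for the coefficient of $y^m$ in $F$.
Call $F\in\cP_m$ {\em regular} if it has no singular point in $\PP^3\setminus\{o\}$, and $F_{[m]}$ is nonzero with no singular point in $\PP^2$.
This is an open condition, since the second requirement keeps nearby forms from having singular points close to $o$, other than $o$ itself.
A regular quartic is irreducible, since otherwise it would be singular along a curve.

\begin{lemma}\label{lem:pf}
Let $M$ be a complex skew-symmetric $2k\times2k$ pencil on $\PP^r$, and let $F=\Pf M$.
For a skew-symmetric pencil $N$, write $d\Pf_M(N)=\frac{d}{dt}\Pf(M+tN)|_{t=0}$.
\begin{enumerate}
\item If $F$ is nonsingular, and either $r=2$ or $(k,r)=(3,4)$, then every form of degree $k$ equals $d\Pf_M(N)$ for some $N$.
\item Let $(k,r)=(4,3)$, let $F\in\cP_m$ be regular, and let $M(o)$ have rank $2m$.
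Let $N$ range over the pencils for which $N(o)$ vanishes as a bilinear form on $\ker M(o)$.
Then the forms $d\Pf_M(N)$ include a subspace of $\cP_m\otimes\C$ whose codimension is at most the dimension of
\[
\fg(M)=\{g\in M_8(\C):gM+Mg^\trans=0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the hypersurface $F=0$, and let $E$ be the cokernel of $M:\cO(-1)^{2k}\to\cO^{2k}$.
It is a sheaf on $Y$.
Let $\cT$ be the sheaf of skew-symmetric matrices with entries in $\cO(1)$, subject in part 2 to the stated condition at $o$.
Consider the maps
\[
M_{2k}(\cO)\xrightarrow{\ \alpha\ }\cT\xrightarrow{\ \beta\ }\cO_Y(k),
\qquad \alpha(g)=gM+Mg^\trans,\qquad\beta(N)=d\Pf_M(N)|_Y .
\]
We have $\beta\alpha=0$, since $d\Pf_M(\alpha(g))=\Tr(g)F$.

A section $g$ of $\ker\alpha$ preserves the image of $M$, so it induces an endomorphism of $E$.
Let $\cH\subseteq\End(E)$ be the sheaf of these endomorphisms.
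The induced endomorphism is zero exactly when $g=M\sigma$ for some $\sigma$, and $\alpha(M\sigma)=M(\sigma-\sigma^\trans)M$ vanishes exactly when $\sigma$ is symmetric.
So we have exact sequences
\begin{equation}\label{eq:seq}
0\to\cO(-1)^{k(2k+1)}\to\ker\alpha\to\cH\to0,
\qquad
0\to\ker\alpha\to M_{2k}(\cO)\to\im\alpha\to0 .
\end{equation}

We next describe these sheaves locally, excluding $o$ in part 2.
Off $Y$, the matrix $M$ is invertible and $\alpha$ is onto.
At a smooth point of $Y$, $M$ has corank $2$, so it is locally congruent to $J_{2k-2}\oplus fJ_2$ with $f$ a local equation of $Y$.
In this form, the lower right block of $\alpha(g)$ is $f\Tr(g_{22})J_2$, while the other blocks can be chosen freely.
Also, $\beta$ reads off the lower right block modulo $f$, and $g$ acts on $E\cong\cO_Y^2$ by $g_{22}$.
So at these points $\beta$ is onto, $\ker\beta=\im\alpha$, and $\cH$ is the bundle $\End_0(E)$ of traceless endomorphisms.

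It follows that $\ker\beta/\im\alpha$ is supported on at most one point.
Since $H^1(\cO)=H^2(\cO(-1))=0$, the sequences \eqref{eq:seq} give
\begin{equation}\label{eq:coker}
\dim\operatorname{coker}\big(H^0(\cT)\to H^0(\im\beta)\big)\le h^1(\ker\beta)\le h^1(\im\alpha)\le h^2(\ker\alpha)\le h^2(\cH).
\end{equation}
Nothing is lost by restricting to $Y$, because $d\Pf_M(M)=kF$.

For part 1, we must show that $H^2(\cH)=0$.
This is clear if $Y$ is a curve.
If $Y$ is a cubic threefold, then $\cH$ is a summand of $\End(E)$, and Serre duality gives
\[
H^2(\End(E))^*\cong\operatorname{Ext}^1_Y(E,E(-2))\subseteq\operatorname{Ext}^1_{\PP^4}(E,E(-2)).
\]
The resolution of $E$ places the last group between $H^0(E(-1))^6$ and $H^1(E(-2))^6$ in an exact sequence, and it also shows that both of these vanish.

For part 2, we first check that forms in $\cP_m$ restrict to sections of $\im\beta$.
This is only in question at $o$, and only for $m\le3$.
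Choose a basis with $M(o)=J_{2m}\oplus0$.
The lower right block $M_0$ of $M$ is then a pencil in $(x,z_1,z_2)$ whose Pfaffian is a nonzero multiple of $F_{[m]}$.
If $N_0$ is a skew-symmetric pencil in these variables, then $0\oplus N_0$ is a section of $\cT$.
In the chart $y=1$,
\[
d\Pf_M(0\oplus N_0)=d\Pf_{M_0}(N_0)+(\text{terms of degree greater than }4-m).
\]
By part 1 with $r=2$, the first term is an arbitrary form of degree $4-m$.
By Nakayama's lemma, the stalk of $\im\beta$ at $o$ contains the restriction of every germ vanishing to order $4-m$, as required.

It remains to bound $h^2(\cH)$.
The dualizing sheaf of $Y$ is $\cO_Y$, so $H^2(\cH)^*\cong\operatorname{Hom}(\cH,\cO_Y)$.
Since $Y$ is integral, such a homomorphism is determined by its restriction to $W=\PP^3\setminus\{o\}$.
On $Y\cap W$, the bundle $\cH=\End_0(E)$ is self-dual under the trace pairing.
Hence $h^2(\cH)\le\dim H^0(W,\cH)$.

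As $o$ has codimension $3$, we have $H^1(W,\cO(-1))=0$.
So $H^0(W,\cH)$ is a quotient of $H^0(W,\ker\alpha)$.
Regular functions on $W$ are constant, so the latter space is $\fg(M)$.
Now \eqref{eq:coker} finishes the proof.
\end{proof}

We will also use a standard form of Bertini's theorem.
The hypersurface $\Pf=0$ is smooth away from the matrices of corank at least $4$, and these have codimension $6$.
So consider an affine family of pencils on $\PP^r$, with $r\le5$, in which $M(v)$ takes every skew-symmetric value for each $v$ in an open set.
Then the Pfaffian of a generic member has no singular point in that set.
By Section~\ref{sec:conv}, quaternionic Hermitian pencils are Zariski dense, so generic members can be chosen among them.

\subsection{Cubics}

\begin{lemma}\label{lem:cubic}
Every hyperbolic cubic in $x,y_1,\dots,y_4$ that is monic in $x$ equals $\det[xI+\sum_iy_iH_i]$ for some quaternionic Hermitian $3\times3$ matrices $H_i$.
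\end{lemma}

\begin{proof}
The set $\cQ$ of such determinants is closed, since the polynomial determines each $\|H_i\|$.
Call a hyperbolic form {\em strict} if its roots in $x$ are simple for all real $y\ne0$.
By Nuij's theorem \cite{nuij}, the strict monic forms are an open connected set, dense in the monic hyperbolic forms.

A strict form has no real singular point.
Being singular at a given nonreal point $v$ imposes $10$ independent real conditions on a cubic, as one sees in coordinates where $v$ and $\bar v$ are coordinate points.
These points $v$ form a family of real dimension $8$, so the cubics with a nonreal singular point form a semialgebraic cone of codimension at least $2$.
Hence the set $\Omega$ of nonsingular strict monic cubics is still open, connected and dense.

By Bertini's theorem, $\cQ$ contains a nonsingular cubic.
This cubic is strict, because a repeated eigenvalue would give a singular point.
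So $\cQ\cap\Omega$ is nonempty.

At a point of $\cQ\cap\Omega$, Lemma~\ref{lem:pf} shows that $(C,H_1,\dots,H_4)\mapsto\det[xC+\sum_iy_iH_i]$ is a submersion.
Every nearby monic cubic therefore has a representation with $C\succ0$, and a congruence makes $C=I$.
So $\cQ\cap\Omega$ is open and closed in $\Omega$.
Thus $\cQ$ contains $\Omega$ and its closure.
\end{proof}

\subsection{Quartics}

No such lemma holds for quartics in four variables, so here we have to use the dynamics.
We treat one block at a time.

\begin{theorem}\label{thm:quartic}
Let $n\ge1$ and $G=(ny-y^2\partial_y)\partial_x$.
Let $\cQ$ be the set of quartics
\[
\Phi(C,A,Z_1,Z_2)=\det\big[xC+yA^*A+z_1Z_1+z_2Z_2\big],
\]
where $C\succ0$, $Z_1$ and $Z_2$ are quaternionic Hermitian $4\times4$ matrices and $A$ is a quaternionic $n\times4$ matrix.
Then $e^{\theta G}\cQ\subseteq\cQ$ for all $\theta\ge0$.
\end{theorem}

\begin{proof}
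Let $m=\min(n,4)$.
The flow preserves $\cP_m$ and the coefficient of $x^4$.
By a congruence we can always take $C$ to be a multiple of $I$.
This shows that $\cQ$ is closed in the open set $\cP_m^+\subset\cP_m$ where that coefficient is positive.

Let $\cR$ be the closure of the set of values of $\Phi$ at real matrices, and let $\Omega$ be the open set of regular forms in $\cP_m^+\setminus\cR$.
We will show that the flow is tangent to $\cQ$ inside $\Omega$, and that most trajectories never leave $\Omega$.

\medskip\noindent{\em Step 1: the differential of $\Phi$.}
Suppose $p=\Phi(C,A,Z_1,Z_2)$ is regular, and let $L$ be its pencil.
Since $p_{[m]}\ne0$, the matrix $A$ has rank $m$.
The differential of $A\mapsto A^*A$ maps onto the Hermitian matrices that vanish as forms on $\ker A$.
So by Section~\ref{sec:conv} and Lemma~\ref{lem:pf}, the image of $d\Phi$ has codimension at most $\dim_\R\fg$ in $\cP_m$, where
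\[
\fg=\{g\in M_4(\HH):gL+Lg^*=0\}.
\]

Now fix $A$ of rank $m$ and let $C,Z_1,Z_2$ be generic.
Then $p$ is regular, by Bertini's theorem on $\PP^3\setminus\{o\}$ and on $\PP^2$.
Also $\fg=0$.
Indeed, this is a Zariski open condition, so one example suffices.
Take $C=I$, let $Z_1$ be diagonal with distinct entries, and let $Z_2$ have first row $(0,1,1,1)$ and entries $\qi$ and $\qj$ in positions $(2,3)$ and $(2,4)$.
An element of $\fg$ is then skew-Hermitian and diagonal, with equal entries that commute with $\qi$ and $\qj$, so it is zero.

The polynomial map $\Phi$ is therefore a submersion on a dense set.
Hence the interior $\cQ^\circ$ of $\cQ$ in $\cP_m$ is dense in $\cQ$.

\medskip\noindent{\em Step 2: tangency.}
We claim that for every $p\in\cQ\cap\Omega$,
\begin{equation}\label{eq:tangent}
\operatorname{dist}(p+tGp,\ \cQ)=o(t)\qquad\text{as }t\downarrow0 .
\end{equation}
After rescaling, take $C=I$, so that $\fg$ consists of the skew-Hermitian matrices commuting with $L$.
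If $\fg=0$, then $p\in\cQ^\circ$ and there is nothing to prove.

A Hermitian matrix commuting with $L$ is a real scalar, since otherwise its eigenspaces would split $L$ and factor $p$.
So $gg'+g'g$ is a real scalar for all $g,g'\in\fg$.
If $\dim\fg\ge2$, we can therefore find two anticommuting elements of $\fg$ with square $-I$.
By the Skolem--Noether theorem and polar decomposition, a unitary change of basis turns them into $\qi I$ and $\qj I$.
Then $L$ is real and $p\in\cR$, which is excluded.

So $\dim\fg=1$, and in the same way we may assume that $\fg$ is spanned by $\qi I$.
Then $L$ is complex, and we may take $A$ to be complex as well.
Write $\pi$ for this point of the parameter space.
By Step 1, the image of $d\Phi_\pi$ contains the kernel of some linear functional $\phi$ on $\cP_m$.

Let $\eta_\zeta$ be the direction that adds $\qj$ to the entry $\zeta$ of $A$.
Part 2 of Lemma~\ref{lem:gen} says that
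\[
\Phi(\pi+t\eta_\zeta)=p+t^2\Psi_\zeta\qquad\text{and}\qquad\sum_\zeta\Psi_\zeta=Gp .
\]
If $\phi(Gp)\ne0$, then some $\phi(\Psi_\zeta)$ has the same sign.
So in every case there are an entry $\zeta$, a number $\kappa\ge0$ and a direction $\xi$ with $Gp=\kappa\Psi_\zeta+d\Phi_\pi(\xi)$.
It follows that
\[
\Phi\big(\pi+\sqrt{\kappa t}\,\eta_\zeta+t\xi\big)=p+tGp+O(t^{3/2}),
\]
which proves \eqref{eq:tangent}.

\medskip\noindent{\em Step 3: real singular points do not form.}
Let $p\in\cQ^\circ$ and $\theta\ge0$, and put $F=e^{\theta G}p$.
The map $e^{\theta G}$ is a linear automorphism of $\cP_m$, and it sends $\cQ$ to hyperbolic forms by part 3 of Lemma~\ref{lem:gen}.
So all forms in $\cP_m$ near $F$ are hyperbolic.

Suppose a nonzero real polynomial $h(x)$ has a multiple real root at which a real polynomial $h_1$ does not vanish.
Then for small $\epsilon>0$, one of $h\pm\epsilon h_1$ has nonreal roots.
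Applying this to $F\pm\epsilon(x^4+z_1^4+z_2^4)$ shows that $F$ has no real singular point other than $o$.

The coefficient of $x^{4-m}y^m$ is nonnegative on $\cQ$, so it is positive for $p$.
It is then positive for $F$, because $p(x,y,0,0)$ has nonnegative coefficients and $G\{x^iy^j\}=i(n-j)x^{i-1}y^{j+1}$.
So for $F'\in\cP_m$ near $F$, the form $F'_{[m]}=\lim_{y\to\infty}y^{-m}F'$ is hyperbolic, by Hurwitz's theorem.
These forms fill a neighborhood of $F_{[m]}$ among ternary forms.
By the same perturbation argument, $F_{[m]}$ has no real singular point.

\medskip\noindent{\em Step 4: the other exits from $\Omega$ have codimension two.}
A real conic with a singular point has a real singular point.
So by Step 3, if $F\notin\Omega$ then $F$ lies in one of the following three semialgebraic sets, each of which has codimension at least $2$ in $\cP_m$.
\begin{itemize}
\item The set $\cR$.
Taking $C$ scalar and $Z_1$ diagonal shows that it has dimension at most $19$ if $m=1$, and at most $25$ in general.
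On the other hand, $\dim\cP_1=25$ and $\dim\cP_m\ge31$ for $m\ge2$.
\item The forms with a nonreal singular point.
Write the point as $(\xi,y)$ with $\xi=(x,z_1,z_2)\ne0$.
On the subspace of forms $f_0(\xi)+yf_1(\xi)$, being singular there means that $f_1(\xi)=0$ and $\nabla f_0(\xi)+y\nabla f_1(\xi)=0$.
If $\xi$ is nonreal in $\PP^2$, these are $8$ independent real conditions, and the points form a family of real dimension $6$.
If $\xi$ is real and $y$ is not, they are $6$ independent conditions, and the family has real dimension $4$.
\item For $m=1$, the forms whose cubic $F_{[1]}$ has a nonreal singular point.
Each such point imposes $6$ independent real conditions, and the points form a family of real dimension $4$.
\end{itemize}
The union of all trajectories that meet these sets has measure zero.
So for almost every $p\in\cQ^\circ$, we have $e^{\theta G}p\in\Omega$ for all $\theta\ge0$.

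\medskip
We finish with the Nagumo--Brezis theorem \cite{brezis}.
It says that if a locally Lipschitz vector field on an open set satisfies the tangency condition \eqref{eq:tangent} at every point of a relatively closed subset, then a trajectory that starts in the subset stays there as long as it stays in the open set.
Applied to $\cQ\cap\Omega\subseteq\Omega$, it gives $e^{\theta G}p\in\cQ$ for almost every $p\in\cQ^\circ$ and all $\theta\ge0$.
These $p$ are dense in $\cQ$, and $\cQ$ is closed in $\cP_m^+$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The inequality $(k-2)(r-2)\le2$ holds exactly when $r\le2$, or $k\le2$, or $(k,r)$ is one of $(3,3)$, $(3,4)$, $(4,3)$.
By Lemma~\ref{lem:gen}, $p_A^\theta$ is hyperbolic.
So the case $r\le2$ follows from \cite{hv,lpr}, and the case $k=1$ is trivial.

For $k=2$ we argue as in \cite{nt}.
We have $p_A^\theta=(x+\ell(y))^2-q(y)$ with $q$ positive semidefinite.
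Clifford matrices give a traceless Hermitian pencil $\gamma(y)$, of some size $2N$, with $\gamma(y)^2=q(y)I$.
Then $\det[(x+\ell)I+\gamma]=(p_A^\theta)^N$.

For $k=3$ and $r\le4$, Lemma~\ref{lem:cubic} gives $p_A^\theta=\det[xI+\sum_iy_iH_i]$ with quaternionic $H_i$.
The polynomial $\det[xI+y_iH_i]$ is an average of polynomials with nonnegative coefficients and degree at most $n_i$ in $y_i$.
So $H_i$ is positive semidefinite of rank at most $n_i$, and $H_i=B_i^*B_i$ with $B_i$ of size $n_i\times k$.

For $(4,3)$, apply Theorem~\ref{thm:quartic} to $G_1$, $G_2$ and $G_3$ in turn, normalizing $C=I$ each time.
The operator $e^{\theta G_i}$ does not change the restriction to $y_i=0$.
So the other two coefficient matrices keep their eigenvalues, and remain of the form $B_j^*B_j$ with $B_j$ of size $n_j\times4$.

In all three quaternionic cases, \eqref{eq:moore} shows that we can take $N=2$.
\end{proof}

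\section{Conclusion}\label{sec:conclusion}

Theorems~\ref{thm:neg} and \ref{thm:pos} settle \textbf{2.} and \textbf{3.} in terms of $k$ and $r$ when the heights are unrestricted.
Two natural refinements remain open.

\subsection{Prescribed heights}

Theorem~\ref{thm:pos} holds for all heights, but Theorem~\ref{thm:neg} does not cover all of them.
The example with three columns uses blocks of height one, and we do not know whether the process can lose its determinantal powers when $k=3$, $r\ge5$ and all blocks are tall.
For $k\ge4$, we have not treated blocks with fewer than $k$ rows.

\subsection{General convolutions}

Theorem~\ref{thm:quartic} is proved infinitesimally, so it applies only to the process.
We do not know whether every convolution, in the sense of \cite{lg}, of two real polynomials $p_A$ and $p_C$ with $(k,r)=(4,3)$ has a determinantal power.
By Corollary~\ref{cor:conv}, this fails as soon as one more column or one more block is added.

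\begin{thebibliography}{99}

\bibitem{aslaksen} H. Aslaksen, Quaternionic determinants. Math. Intelligencer 18.3 (1996): 57--65.

\bibitem{beauville} A. Beauville, Determinantal hypersurfaces. Michigan Math. J. 48 (2000): 39--64.

\bibitem{bb} J. Borcea, P. Br\"and\'en, Multivariate P\'olya--Schur classification problems in the Weyl algebra. Proc. London Math. Soc. 101 (2010): 73--104.

\bibitem{branden} P. Br\"and\'en, Obstructions to determinantal representability. Adv. Math. 226 (2011): 1202--1212.

\bibitem{brezis} H. Brezis, On a characterization of flow-invariant sets. Comm. Pure Appl. Math. 23 (1970): 261--263.

\bibitem{bk} A. Buckley, T. Ko\v{s}ir, Determinantal representations of smooth cubic surfaces. Geom. Dedicata 125 (2007): 115--140.

\bibitem{hk} C. Hanselka, M. Kummer, Positive Ulrich sheaves, \arxiv{2008.00201}.

\bibitem{hv} J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets. Comm. Pure Appl. Math. 60 (2007): 654--674.

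\bibitem{kn} M. Kummer, T. Netzer, The generalized Lax conjecture for strictly hyperbolic polynomials, \arxiv{2609.24542}.

\bibitem{lpr} A. S. Lewis, P. A. Parrilo, M. V. Ramana, The Lax conjecture is true. Proc. Amer. Math. Soc. 133 (2005): 2495--2499.

\bibitem{lp} A. Leykin, D. Plaumann, Determinantal representations of hyperbolic curves via polynomial homotopy continuation. Math. Comp. 86 (2017): 2877--2888.

\bibitem{lg} A. W. Marcus, A class of multivariate polynomial convolutions (and applications), \arxiv{2010.08996}.

\bibitem{marcus} A. W. Marcus, Finite free point processes, \arxiv{2205.00495}.

\bibitem{mt} T. S. Motzkin, O. Taussky, Pairs of matrices with property L. Trans. Amer. Math. Soc. 73 (1952): 108--114.

\bibitem{netzer} T. Netzer, Clifford realizations of hyperbolic cubics, \arxiv{2609.12957}.

\bibitem{nt} T. Netzer, A. Thom, Polynomials with and without determinantal representations. Linear Algebra Appl. 437 (2012): 1579--1595.

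\bibitem{ntcliff} T. Netzer, A. Thom, Hyperbolic polynomials and generalized Clifford algebras. Discrete Comput. Geom. 51 (2014): 802--814.

\bibitem{nuij} W. Nuij, A note on hyperbolic polynomials. Math. Scand. 23 (1968): 69--72.

\bibitem{saunderson} J. Saunderson, Certifying polynomial nonnegativity via hyperbolic optimization, \arxiv{1904.00491}.

\bibitem{sra} S. Sra, The generalized Lax conjecture holds for mixed determinants, \arxiv{2611.40757}.

\end{thebibliography}

\end{document}
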